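# KKT conditions with convexificators of the Lagrangian and at most n + 1 multipliers in interval-valued multiobjective semi-infinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weak efficient solutions of multiobjective semi-infinite programs in $\mathbb R^n$ with interval-valued objectives and constraints. The known convexificator condition for this problem involves a weighted sum of convexificators of the endpoint functions. We prove that this sum can be replaced by a convexificator of the Lagrangian, chosen for each multiplier subject only to Cesari's semicontinuity property, and that $n+1$ nonzero multipliers suffice. The data are Lipschitz or are replaced by Lipschitz models, and an Abadie-type qualification is assumed. The rule is approximate in general. It is exact when the qualification has a linear rate and suitable compactness and closedness assumptions hold. For upper semicontinuous data we obtain versions with possibly unbounded Hadamard convexificators, under exact penalization or, with Abadie's qualification, on a closed convex feasible set. An example shows that the new condition can reject a point at which the earlier one holds for every choice of convexificators.

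**Mathematics Subject Classification.** 49J52, 90C29, 90C34, 90C46.

**Keywords.** Multiobjective semi-infinite programming, interval-valued functions, Karush–Kuhn–Tucker conditions, convexificators, Abadie's constraint qualification, KKM lemma.

## 1. Introduction

Interval-valued programs describe decisions for which only lower and upper bounds on the data are known. Ishibuchi and Tanaka [10] compared intervals through their endpoints, and Wu [19] derived Karush–Kuhn–Tucker (KKT) conditions for multiobjective problems ordered in this way. Infinitely many constraints were treated by Tung [17] for convex data, and by Hung, Tuan and Tuyen [8] for Lipschitz data and limiting subdifferentials.

Building on [14], Jennane, Kalmoun and Lafhim [11] used the convexificators of Jeyakumar and Luc [13], which require no continuity. They assume a locally star-shaped feasible set, Abadie's constraint qualification and a maximum rule for convexificators. After products of multipliers are merged, their Theorem 4.5 asserts that a weak efficient solution $\bar x$ satisfies

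$$0\in \mathrm{cl}\Big[\sum_{k=1}^p\sum_{e\in\{L,U\}}\lambda_k^e\,\mathrm{co}\,\partial^*F_k^e(\bar x)+\sum_{t\in T'}\sum_{e\in\{L,U\}}\mu_t^e\,\mathrm{co}\,\partial^*G_t^e(\bar x)\Big],\tag{1.1}$$

with nonnegative multipliers, $\sum\lambda_k^e=1$, and a set $T'$ of at most $n$ active indices. Gadhi and Ichatouhane [5, 6] disputed this theorem and proposed a reformulation, and the erratum [12] amended the interval order. Example 6.4 shows that (1.1) can still fail after that amendment, so some additional hypothesis is unavoidable.

Even when it is valid, (1.1) estimates each endpoint separately and cannot detect cancellations among them. Rules in Lagrangian form detect such cancellations, and they are known for the subdifferentials of Clarke [3] and Mordukhovich [16]. Closest to our purpose are the rules of Ioffe [9] and of Wang and Jeyakumar [18], based on fans and approximate Jacobians. They cover equality constraints, but they concern finite systems and start from a two-sided approximation of the data.

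In this paper, an upper semi-regular convexificator $C(m)$ of the Lagrangian is chosen for each multiplier $m$. The only link required between these sets is Cesari's semicontinuity property. For Lipschitz data or models satisfying an Abadie-type qualification, Theorem 4.6 gives multipliers with **at most $n+1$ nonzero components** for which $\mathrm{dist}(0,C(m))$ is arbitrarily small. It also gives conditions under which $0\in C(m)$. As a special case, (1.1) holds without the closure when the objective convexificators are bounded and the constraint convexificators generate a closed cone. Example 6.1 shows that the new rule rejects a point accepted by (1.1) for every choice of convexificators, and also by the Clarke, Michel–Penot, limiting and approximate Jacobian conditions.

Since $C(m)$ need not be additive in $m$, the usual separation and Carathéodory arguments are unavailable. We use a fixed point argument instead. Passing from a continuous field of descent directions to a common one is the idea of the Gale–Nikaido–Debreu lemma [4] and of the KKM lemma [15]. For intersection theorems with dimension restrictions, see [7]. A recent use of covering theorems in duality appears in [1].

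Section 2 collects the tools, and Section 3 reformulates the problem. The main theorem is proved in Section 4. Section 5 treats upper semicontinuous data, Section 6 contains the examples, and Section 7 concludes.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, and $[a]_+=\max\{a,0\}$. For $A\subset\mathbb R^n$, the convex hull, convex conic hull, negative polar cone and support function are denoted by $\mathrm{co}\,A$, $\mathrm{cone}\,A$, $A^\circ$ and $\sigma_A$. We set $\mathrm{cone}\,\emptyset=\{0\}$, and a supremum of nonnegative numbers over the empty set is $0$.

For $\bar x\in\Omega\subset\mathbb R^n$, put

$$D_\Omega(\bar x)=\{d:\bar x+rd\in\Omega\text{ for all small }r>0\},$$
$$T_\Omega(\bar x)=\{d:\exists\, r_k\downarrow0,\ \exists\, d_k\to d,\ \bar x+r_kd_k\in\Omega\}.$$

The set $\Omega$ is *locally star-shaped* at $\bar x$ if $\Omega-\bar x\subset D_\Omega(\bar x)$. In that case $T_\Omega(\bar x)=\mathrm{cl}\,D_\Omega(\bar x)$, directly from the definitions.

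For $f:\mathbb R^n\to\mathbb R$, let $f^-(\bar x;d)$ and $f^+(\bar x;d)$ be the lower and upper limits of $(f(\bar x+rd)-f(\bar x))/r$ as $r\downarrow0$. Let

$$f^H(\bar x;d)=\limsup_{r\downarrow0,\ d'\to d}\frac{f(\bar x+rd')-f(\bar x)}{r}.$$

**Definition 2.1.** A nonempty closed set $C\subset\mathbb R^n$ is an *upper semi-regular convexificator* (USRC) of $f$ at $\bar x$ if $f^+(\bar x;d)\le\sigma_C(d)$ for all $d$. It is a *Hadamard USRC* if $f^H(\bar x;d)\le\sigma_C(d)$ for all $d\neq0$.

The two notions coincide when $f$ is Lipschitz near $\bar x$.

**Definition 2.2** ([2]). Let $C$ map a metric space $Y$ to nonempty subsets of $\mathbb R^n$. Put
$$C^\#(y)=\bigcap_{U}\mathrm{cl\,co}\,C(U),\qquad C(U)=\bigcup_{y'\in U}C(y'),$$
where $U$ runs over the neighborhoods of $y$. The map $C$ has *property* (Q) if $C^\#=C$.

**Remark 2.3.** Property (Q) implies that $C$ has convex values and a closed graph. It is preserved when a continuous single-valued map is added to $C$. By separation, it holds if the values are closed and convex and $y\mapsto\sigma_{C(y)}(d)$ is upper semicontinuous for each $d$. Finally, $C^\#$ always has property (Q), because $C^\#(U)\subset\mathrm{cl\,co}\,C(U)$ for open $U$.

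For intervals, $[a^L,a^U]\le_{LU}[b^L,b^U]$ means $a^L\le b^L$ and $a^U\le b^U$, as in [12]. We write $<_{LU}$ when both inequalities are strict.

For a finite nonempty set $E$, let $\Delta(E)$ be the simplex of probability vectors on $E$. Let $X(E)$ be the compact set of those $w\in\Delta(E)$ whose support $\mathrm{supp}\,w$ has at most $n+1$ elements. We need the following variant of the KKM lemma, for which we claim no originality.

**Lemma 2.4.** *Let $P\subset\mathbb R^n$ be a polytope, and let $O_e$, $e\in E$, be relatively open subsets of $P$. Suppose that $h:X(E)\to P$ is continuous and that*
$$h(w)\in\bigcup_{e\in\mathrm{supp}\,w}O_e\qquad\text{for all }w\in X(E).$$
*Then $\bigcap_{e\in E}O_e\ne\emptyset$.*

*Proof.* Suppose that the closed sets $A_e=P\setminus O_e$ cover $P$. The function
$$w\mapsto\max_{e\in\mathrm{supp}\,w}\min\{1,\mathrm{dist}(h(w),A_e)\}$$
is positive. It is lower semicontinuous, since $\mathrm{supp}\,w\subset\mathrm{supp}\,w'$ for $w'$ near $w$. Hence it is bounded below on $X(E)$ by some $\gamma>0$.

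Triangulate $P$ with simplices of diameter less than $\gamma$, and give each vertex $v$ a label $e(v)$ with $v\in A_{e(v)}$. Let $\psi:P\to\Delta(E)$ be affine on each simplex and send $v$ to the unit vector with index $e(v)$. Each simplex has at most $n+1$ vertices, so $\psi(P)\subset X(E)$.

Brouwer's theorem gives $y\in P$ with $y=h(\psi(y))$. Every $e\in\mathrm{supp}\,\psi(y)$ labels a vertex of a simplex containing $y$, so $\mathrm{dist}(y,A_e)<\gamma$. This contradicts the choice of $\gamma$. $\square$

## 3. The problem and its reformulation

We consider the program

$$\min\{(F_1(x),\dots,F_p(x)):x\in\Omega\},\qquad\Omega=\{x\in\mathbb R^n:G_t(x)\le_{LU}A_t\ \ \forall t\in T\},\tag{3.1}$$

where $F_k=[F_k^L,F_k^U]$, $G_t=[G_t^L,G_t^U]$, $A_t=[A_t^L,A_t^U]$, and $T$ is arbitrary.

**Definition 3.1** ([19]). A point $\bar x\in\Omega$ is a *weak efficient solution* if no $x\in\Omega$ satisfies $F_k(x)<_{LU}F_k(\bar x)$ for all $k$.

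Fix $\bar x\in\Omega$, let $I=\{1,\dots,p\}\times\{L,U\}$, and put $f_i=F_k^e-F_k^e(\bar x)$ for $i=(k,e)$. Weak efficiency means that $\max_{i\in I}f_i\ge0$ on $\Omega$. We use this inequality only near $\bar x$. The *active endpoints* of the constraints are those functions $G_t^e-A_t^e$ that vanish at $\bar x$.

The next definition lets us treat Lipschitz and discontinuous data together.

**Definition 3.2.** A *Lipschitz model* at $\bar x$ consists of functions $\varphi_i$, $i\in I$, and $\varphi_j$, $j\in J$, where $J$ is any index set disjoint from $I$. Each function vanishes at $\bar x$ and is Lipschitz near $\bar x$, and one of the following holds:

- **(M1)** $\varphi_i=f_i$ for all $i\in I$.
- **(M2)** $\Omega$ is locally star-shaped at $\bar x$, and $(f_i-\varphi_i)^+(\bar x;d)\le0$ for all $i\in I$ and all $d$.

We denote by $\ell>0$ a common Lipschitz constant of the $\varphi_i$, $i\in I$, near $\bar x$.

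If $f_i$ has a bounded USRC $C_i$, then $\varphi_i=\sigma_{C_i}(\cdot-\bar x)$ satisfies the inequality in (M2), even when $f_i$ is discontinuous.

The functions $\varphi_j$ will be tied to $\Omega$ by a constraint qualification. There are two main choices. When the active endpoints are Lipschitz, we can take these endpoints themselves. In general, we can take the functions $\langle\zeta,\cdot-\bar x\rangle$, $\zeta\in\Gamma$, where $\Gamma$ is the union of the convexificators of the active constraints, as in [11].

**Lemma 3.3.** *Let $\bar x$ be a weak efficient solution, and fix a Lipschitz model. For every $\rho>0$,*
$$\max_{i\in I}\varphi_i(x)\ge-\rho|x-\bar x|\qquad\text{for all }x\in\Omega\text{ sufficiently near }\bar x.$$

*Proof.* This is immediate under (M1). Assume (M2), and suppose that the claim fails. Then there are $r_k\downarrow0$ and a convergent sequence of unit vectors $u_k$ such that $\bar x+r_ku_k\in\Omega$ and $\varphi_i(\bar x+r_ku_k)<-\rho r_k$ for all $i\in I$.

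Fix $d=u_{k_0}$ with $\ell|u_k-d|\le\rho/2$ for $k\ge k_0$. Local star-shapedness gives $d\in D_\Omega(\bar x)$. For large $k$, the point $\bar x+r_kd$ is therefore feasible, and
$$f_i(\bar x+r_kd)\le\varphi_i(\bar x+r_kd)+o(r_k)\le-\tfrac\rho2r_k+o(r_k)<0\qquad(i\in I).$$
This contradicts weak efficiency. $\square$

## 4. Necessary conditions for weak efficient solutions

For a finite set $S\subset J$, let $M(S)$ consist of the pairs $m=(\lambda,\mu)\in\Delta(I)\times\mathbb R_+^S$ with at most $n+1$ nonzero components in total. Extending $\mu$ by zero, put $M=\bigcup_SM(S)$. Since $\lambda\ne0$, at most $n$ constraints occur in any $m\in M$. We write $\|\mu\|=\sum_j\mu_j$ and
$$L_m=\sum_{i\in I}\lambda_i\varphi_i+\sum_{j\in J}\mu_j\varphi_j .$$

**Definition 4.1.** A *Lagrangian convexificator* is a map $C$ on $M$ such that each $C(m)$ is a USRC of $L_m$ at $\bar x$, and the restriction of $C$ to each $M(S)$ has property (Q).

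**Remark 4.2.** If $C_e$ is a bounded USRC of $\varphi_e$ for each $e\in I\cup J$, then the additive map
$$m\mapsto\sum_i\lambda_i\,\mathrm{co}\,C_i+\sum_j\mu_j\,\mathrm{co}\,C_j$$
is a Lagrangian convexificator. So is the Clarke subdifferential of $L_m$ at $\bar x$. In both cases the support function is continuous in $m$ on each $M(S)$. When $J$ is finite, one may also choose USRCs $C(m)$ arbitrarily and pass to $C^\#$.

**Definition 4.3.** The *scaled Abadie constraint qualification* (SACQ) holds at $\bar x$ if, for every $\varepsilon>0$, there are a finite set $S\subset J$, a number $\delta>0$ and arbitrarily small $r>0$ such that
$$|x-\bar x|\le r\ \text{ and }\ \varphi_j(x)<\delta r\ \ (j\in S)\quad\Longrightarrow\quad\mathrm{dist}(x,\Omega)<\varepsilon r .$$
It holds *with modulus* $c>0$ if $\delta=\varepsilon/c$ can be taken for every $\varepsilon$.

**Lemma 4.4.**

(a) *Suppose that $\Omega$ is locally star-shaped at $\bar x$ and that*
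$$\{d:\varphi_j^-(\bar x;d)\le0\ \ \forall j\in J\}\subset T_\Omega(\bar x).\tag{4.1}$$
*Then SACQ holds. If, moreover, $\mathrm{dist}(d,T_\Omega(\bar x))\le c\sup_j[\varphi_j^-(\bar x;d)]_+$ for all $d$ and some $c>0$, it holds with modulus $4c$.*

(b) *If $\mathrm{dist}(x,\Omega)\le c\max_{j\in S}[\varphi_j(x)]_+$ near $\bar x$ for some finite $S$ and $c>0$, then SACQ holds with modulus $c$.*

*Proof.* Part (b) is immediate. For (a), consider the compact set
$$Z=\{d\in\mathbb B:\mathrm{dist}(d,T_\Omega(\bar x))\ge\varepsilon/2\}.$$
For each $d\in Z$ there are $j\in J$ and $\delta_d>0$ with $\varphi_j^-(\bar x;d)>\delta_d$. Under the additional hypothesis we may take $\delta_d=\varepsilon/(4c)$. By the Lipschitz property, $\varphi_j(\bar x+rd')\ge\delta_dr$ for all $d'$ near $d$ and all small $r$.

A finite subcover of $Z$ now gives $S$ and $\delta$ with the following property. For all small $r$, every $d\in\mathbb B$ with $\varphi_j(\bar x+rd)<\delta r$ for all $j\in S$ lies outside $Z$.

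Since $T_\Omega(\bar x)=\mathrm{cl}\,D_\Omega(\bar x)$, the compact set $\{d\in\mathbb B:\mathrm{dist}(d,T_\Omega(\bar x))\le\varepsilon/2\}$ is covered by finitely many open balls of radius $\varepsilon$ centered at feasible directions. Hence, for all small $r$, we have $\mathrm{dist}(\bar x+rd,\Omega)<\varepsilon r$ for every $d$ in this set. $\square$

For the linear model built on $\Gamma$, inclusion (4.1) is Abadie's condition $\Gamma^\circ\subset T_\Omega(\bar x)$. Thus the hypotheses of [11] imply SACQ for that model.

The next result is the central step. It requires no Lipschitz assumption.

**Proposition 4.5.** *Let $S$ be finite, and let $\varphi_e$, $e\in E:=I\cup S$, vanish at $\bar x$ and be upper semicontinuous near $\bar x$. Let $C$ have property (Q) on $M(S)$, with each $C(m)$ a Hadamard USRC of $L_m$ at $\bar x$. Let $\varepsilon,\delta>0$, and suppose that for arbitrarily small $r>0$ the system*
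$$|x-\bar x|\le r,\qquad\varphi_i(x)<-\varepsilon r\ \ (i\in I),\qquad\varphi_j(x)<\delta r\ \ (j\in S)\tag{4.2}$$
*has no solution. Then there is $m=(\lambda,\mu)\in M(S)$ with $\|\mu\|\le\varepsilon/\delta$ and $\mathrm{dist}(0,C(m))\le\varepsilon$.*

*Proof.* Put $\kappa=\varepsilon/\delta$. For $b\ge0$, let $M_b$ be the compact set $\{m\in M(S):\|\mu\|\le b\}$. Let
$$W=\{m\in M(S):\mathrm{dist}(0,C(m))>\varepsilon\},$$
and suppose, for a contradiction, that $M_\kappa\subset W$.

*Step 1: a continuous field of descent directions.* Let $m\in W$. By (Q), the compact sets $\varepsilon\mathbb B\cap\mathrm{cl\,co}\,C(U)$ have empty intersection as $U$ runs over the open balls around $m$. These sets are nested, so one of them is empty. Let $\xi_0$ be the element of least norm in the corresponding set $\mathrm{cl\,co}\,C(U)$. The unit vector $u=-\xi_0/|\xi_0|$ satisfies
$$\sigma_{C(m')}(u)\le-|\xi_0|<-\varepsilon\qquad(m'\in U).$$
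In particular, $W$ is open in $M(S)$. By compactness, $M_{\kappa_2}\subset W$ for some $\kappa_2>\kappa$.

Cover $M_{\kappa_2}$ by finitely many such sets $U_a$, with vectors $u_a$, and take a subordinate continuous partition of unity $(\pi_a)$. Then $u(m)=\sum_a\pi_a(m)u_a$ is continuous, with values in the polytope
$$P=\mathrm{co}(\{0\}\cup\{u_a\}_a)\subset\mathbb B.$$
Convexity of support functions gives $\sigma_{C(m)}(u(m))<-\varepsilon$ on $M_{\kappa_2}$. In particular, $u(m)\ne0$.

*Step 2: a common scale.* Fix $\kappa_1\in(\kappa,\kappa_2)$. By the Hadamard property and the continuity of $u$, each $m\in M_{\kappa_2}$ has an open neighborhood $V_m$ in $M_{\kappa_2}$ and a number $r_m>0$ such that
$$L_m(\bar x+su(m'))<-\varepsilon s\qquad(m'\in V_m,\ 0<s\le r_m).\tag{4.3}$$
Shrinking $V_m$, we also arrange that
$$\mathrm{supp}\,m\subset\mathrm{supp}\,m',\qquad\big|\|\mu'\|-\|\mu\|\big|<\kappa_1-\kappa\qquad(m'=(\lambda',\mu')\in V_m).\tag{4.4}$$
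Take a finite subcover. Choose $r>0$ smaller than all the corresponding $r_m$, such that (4.2) has no solution and all $\varphi_e$ are upper semicontinuous on $\bar x+r\mathbb B$. The sets
$$O_i=\{y\in P:\varphi_i(\bar x+ry)<-\varepsilon r\},\qquad O_j=\{y\in P:\varphi_j(\bar x+ry)<\delta r\},$$
for $i\in I$ and $j\in S$, are then open in $P$ and have no common point.

*Step 3: the covering condition.* Let $\theta:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,\kappa_1]$ and to $0$ on $[\kappa_2,\infty)$. For $w\in X(E)$, put $w_I=\sum_{i\in I}w_i$. If $w_I\ge1/(1+\kappa_2)$, then $m'=(\lambda',\mu'):=w/w_I$ belongs to $M_{\kappa_2}$, and we set
$$h(w)=\theta(\|\mu'\|)\,u(m').$$
Otherwise we set $h(w)=0$. The first formula gives $0$ when $w_I=1/(1+\kappa_2)$, so $h:X(E)\to P$ is continuous.

We claim that $h(w)\in O_e$ for some $e\in\mathrm{supp}\,w$. If $w_I<1/(1+\kappa_2)$, the support of $w$ contains some $j\in S$, and $h(w)=0\in O_j$.

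In the remaining case, choose a member $V_m$ of the finite subcover containing $m'$, with $m=(\lambda,\mu)$. Put
$$s=\theta(\|\mu'\|)r,\qquad x=\bar x+rh(w)=\bar x+su(m').$$
Suppose that the claim fails. Since $\mathrm{supp}\,m\subset\mathrm{supp}\,m'=\mathrm{supp}\,w$, we have $\varphi_i(x)\ge-\varepsilon r$ whenever $\lambda_i>0$, and $\varphi_j(x)\ge\delta r$ whenever $\mu_j>0$. Hence
$$L_m(x)\ge(\delta\|\mu\|-\varepsilon)r.\tag{4.5}$$
If $\|\mu'\|\le\kappa_1$, then $s=r$, and (4.5) contradicts (4.3). If $\|\mu'\|>\kappa_1$, then $\|\mu\|>\kappa$ by (4.4), so (4.5) gives $L_m(x)>0$. However, $L_m(x)\le0$: this follows from (4.3) when $s>0$, and from $x=\bar x$ when $s=0$. The claim is proved.

Lemma 2.4 now gives a point common to all the $O_e$, contrary to Step 2. $\square$

We can now prove the main result.

**Theorem 4.6.** *Let $\bar x$ be a weak efficient solution of (3.1). Take a Lipschitz model at $\bar x$ satisfying SACQ, and let $C$ be any Lagrangian convexificator of this model.*

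(i) *For every $\varepsilon>0$, with $S$ and $\delta$ as in Definition 4.3, there is $m=(\lambda,\mu)\in M(S)$ such that*
$$\mathrm{dist}(0,C(m))\le2\ell\varepsilon,\qquad\|\mu\|\le2\ell\varepsilon/\delta .$$

(ii) *Suppose that SACQ holds with modulus $c$ and that $J$ is a compact metric space. Suppose also that $C$ has a closed graph when the vectors $\mu$ are regarded as measures on $J$ with the weak\* topology. (The last two assumptions are automatic for finite $J$.) Then there is $m=(\lambda,\mu)\in M$ such that*
$$0\in C(m),\qquad\|\mu\|\le2\ell c .$$

*In both cases at most $n+1$ multipliers are nonzero, and at most $n$ of them belong to constraints.*

*Proof.* (i) Let $r$ be one of the radii supplied by SACQ. Suppose that $x$ solves (4.2) with $2\ell\varepsilon$ in place of $\varepsilon$. Then some $y\in\Omega$ satisfies $|y-x|<\varepsilon r$. For small $r$, it follows that
$$|y-\bar x|\le(1+\varepsilon)r,\qquad\varphi_i(y)<-\ell\varepsilon r\quad(i\in I).$$
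For small $r$ this contradicts Lemma 3.3 with $\rho=\ell\varepsilon/(1+\varepsilon)$. Hence the system has no solution for arbitrarily small $r$. Each $L_m$ is Lipschitz near $\bar x$, so its USRCs are Hadamard USRCs. Proposition 4.5 gives the assertion.

(ii) By (i), there are $m_k=(\lambda^k,\mu^k)\in M$ and $\xi_k\in C(m_k)$ with $\xi_k\to0$ and $\|\mu^k\|\le2\ell c$. Passing to a subsequence, we may assume that $\mathrm{supp}\,\lambda^k$ and the number of atoms of $\mu^k$ do not depend on $k$. By compactness, we may also assume that $\lambda^k$ converges, and that the locations and weights of these atoms converge. The limit $m$ has at most $n+1$ nonzero components and satisfies $\|\mu\|\le2\ell c$. Closedness of the graph gives $0\in C(m)$. $\square$

We next specialize to the setting of [11], where nothing is assumed about continuity of the constraints.

**Corollary 4.7.** *Let $\bar x$ be a weak efficient solution, let $\Omega$ be locally star-shaped at $\bar x$, and let $\Gamma\subset\mathbb R^n$ satisfy $\Gamma^\circ\subset T_\Omega(\bar x)$. Let $\varphi_i$, $i\in I$, be as in Definition 3.2. Let $C_0$ be a uniformly bounded map on $X(I)$ with property (Q), such that $C_0(\lambda)$ is a USRC of $\sum_i\lambda_i\varphi_i$ at $\bar x$.*

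*Then there are $\lambda\in X(I)$ and $\xi\in C_0(\lambda)$ such that $-\xi$ is a limit of nonnegative combinations of at most $n+1-\#\mathrm{supp}\,\lambda$ elements of $\Gamma$. If $\mathrm{cone}\,\Gamma$ is closed, then $-\xi$ is a nonnegative combination of at most $n$ elements of $\Gamma$.*

*Proof.* Take $J=\Gamma$, $\varphi_\zeta=\langle\zeta,\cdot-\bar x\rangle$, and $C(m)=C_0(\lambda)+\sum_\zeta\mu_\zeta\zeta$. This is a Lagrangian convexificator by Remark 2.3, and SACQ holds by Lemma 4.4(a).

Theorem 4.6(i) gives $(\lambda^k,\mu^k)\in M$ and $\xi_k\in C_0(\lambda^k)$ with $\xi_k+\sum_\zeta\mu_\zeta^k\zeta\to0$. Along a subsequence, $\lambda^k\to\lambda$ and $\xi_k\to\xi\in C_0(\lambda)$. Since $\mathrm{supp}\,\lambda\subset\mathrm{supp}\,\lambda^k$ for large $k$, the first assertion follows. The second follows from Carathéodory's theorem for cones. $\square$

**Remark 4.8.** Assume the hypotheses of [11, Thm. 4.5], and suppose that the sets $\partial^*F_k^e(\bar x)$ are bounded. Use their support functions as a model, and take
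$$C_0(\lambda)=\sum_{k,e}\lambda_k^e\,\mathrm{co}\,\partial^*F_k^e(\bar x).$$
In [11], each element of $\Gamma$ belongs to $\mathrm{co}(\partial^*G_t^L(\bar x)\cup\partial^*G_t^U(\bar x))$ for some active $t$. Hence, if $\mathrm{cone}\,\Gamma$ is closed, Corollary 4.7 gives (1.1) without the closure. The maximum rule for the objectives is not needed.

Other choices of $C_0$ give more information. Let $p=1$, let the endpoints of $F_1$ be Lipschitz near $\bar x$, and keep the assumptions of Corollary 4.7 on $\bar x$, $\Omega$ and $\Gamma$. Take any compact convex USRCs $C_L$, $C_{\rm mid}$, $C_U$ of the lower endpoint, the midpoint and the upper endpoint. Piecewise linear interpolation of these three sets defines an admissible $C_0$, and so
$$0\in\big[\mathrm{co}(C_L\cup C_{\rm mid})\ \cup\ \mathrm{co}(C_{\rm mid}\cup C_U)\big]+\mathrm{cl\,cone}\,\Gamma .$$
The additive rule is the particular choice $C_{\rm mid}=\frac12(C_L+C_U)$.

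## 5. Necessary conditions for upper semicontinuous data

With Hadamard USRCs, no Lipschitz model is needed, and the convexificators may be unbounded. In this section the Lagrangians are formed from the data themselves.

**Theorem 5.1.** *Let $g_j$, $j\in S$, be finitely many active endpoints, and let all $f_i$ and $g_j$ be upper semicontinuous near $\bar x$. Suppose that, for some $\kappa\ge0$,*
$$\max_{i\in I}f_i(x)+\kappa\max_{j\in S}[g_j(x)]_+\ge0\qquad\text{near }\bar x.\tag{5.1}$$
*Let $C$ have property (Q) on $M(S)$, with $C(m)$ a Hadamard USRC of $\sum_i\lambda_if_i+\sum_j\mu_jg_j$ at $\bar x$. Then $0\in C(m)$ for some $m\in M(S)$ with $\|\mu\|\le\kappa$.*

*Proof.* Let $\delta>0$ and $\varepsilon=(\kappa+\delta)\delta$. At a solution of (4.2), the left side of (5.1) would be less than $-\delta^2r$. Thus (4.2) has no solution for small $r$. Proposition 4.5 gives $m_\delta\in M(S)$ with $\|\mu_\delta\|\le\kappa+\delta$ and $\mathrm{dist}(0,C(m_\delta))\le(\kappa+\delta)\delta$. Let $\delta\downarrow0$, and use compactness and the closedness of the graph of $C$. $\square$

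On a convex feasible set, Abadie's condition can replace exact penalization.

**Theorem 5.2.** *Let $\bar x$ be a weak efficient solution, let $\Omega$ be closed and convex, and let $\Gamma^\circ\subset T_\Omega(\bar x)$. Suppose that the $f_i$ are upper semicontinuous near $\bar x$. For each $\lambda\in X(I)$, let $C_0(\lambda)$ be any Hadamard USRC of $\sum_i\lambda_if_i$ at $\bar x$. Then there is $\lambda\in X(I)$ such that*
$$0\in\mathrm{cl\,co}\big(C_0(U)+\mathrm{cone}\,\Gamma\big)\qquad\text{for every neighborhood }U\text{ of }\lambda\text{ in }X(I).$$

*Proof.* Let $R$ be the metric projection onto $\Omega$. The functions $f_i\circ R$ are upper semicontinuous near $\bar x$, and $\max_if_i\circ R\ge0$.

Let $d\in\Gamma^\circ\subset T_\Omega(\bar x)$. Since $R$ is nonexpansive and $\Omega$ is convex,
$$|R(\bar x+rd')-\bar x-rd|\le r|d'-d|+\mathrm{dist}(\bar x+rd,\Omega)=r|d'-d|+o(r).$$
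Hence $(\sum_i\lambda_if_i\circ R)^H(\bar x;d)\le\sigma_{C_0(\lambda)}(d)$ for $d\in\Gamma^\circ\setminus\{0\}$.

Put $C(\lambda)=C_0(\lambda)+\mathrm{cone}\,\Gamma$. Its support function is $\sigma_{C_0(\lambda)}$ on $\Gamma^\circ$ and $+\infty$ elsewhere. Therefore $C^\#(\lambda)$ is a Hadamard USRC of $\sum_i\lambda_if_i\circ R$, and $C^\#$ has property (Q). Apply Theorem 5.1, with $S=\emptyset$, to the unconstrained problem with objectives $F_k\circ R$. It gives $0\in C^\#(\lambda)$ for some $\lambda\in X(I)$. $\square$

## 6. Examples

Throughout, $p=1$ and $\bar x=0$. We write $f_L,f_U$ for the two functions $f_i$, and put
$$s=\lambda_U-\lambda_L\in[-1,1],\qquad K(s)=\{s\}\times[-1-|s|,\,-1+|s|].$$
Thus $\sigma_{K(s)}(d)=sd_1-d_2+|s||d_2|$, and $0\notin K(s)$ for every $s$.

**Example 6.1** (the improvement is strict). Take the constraints used in [11, Sect. 6]:
$$[tx_1-x_2,\ tx_1-x_2+1]\le_{LU}[0,1],\qquad t\in[-1,1].$$
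Then $\Omega=\{x:x_2\ge|x_1|\}$. Let $\omega(a)=a\sin\ln|a|$, with $\omega(0)=0$, and put
$$z(x)=x_1-\omega(x_2),\qquad F(x)=\big[-[x_2]_+-|1+z(x)|,\ -[x_2]_++|1+z(x)|\big].$$
These data are Lipschitz. Near $0$ we have $\lambda_Lf_L+\lambda_Uf_U=-[x_2]_++sz(x)$, and therefore
$$(\lambda_Lf_L+\lambda_Uf_U)^+(0;d)=-[d_2]_++sd_1+|s||d_2|\le\sigma_{K(s)}(d).\tag{6.1}$$

The earlier conditions all hold at $0$, with $\lambda=(\frac12,\frac12)$ and $\mu=0$:

- By (6.1), $f_L^+(0;d)+f_U^+(0;d)=2|d_2|-2[d_2]_+\ge0$. Hence (1.1) holds for *every* choice of USRCs.
- The Lagrangian is $-[x_2]_+$ near $0$. Its limiting, Michel–Penot and Clarke subdifferentials at $0$ all contain $0$.
- If $\mathcal A$ is any approximate Jacobian of $(f_L,f_U)$ at $0$, then by definition the support function of $\{-A^\top\lambda:A\in\mathcal A\}$ dominates $[d_2]_+\ge0$. Hence $0\in\mathrm{cl\,co}\{A^\top\lambda:A\in\mathcal A\}$.

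Now use the data as their own model. SACQ holds by Lemma 4.4(a), and (6.1) shows that
$$C(m)=K(s)+\sum_{t,e}\mu_t^e\,(t,-1)$$
is a Lagrangian convexificator. Every $\xi\in C(m)$ satisfies $|\xi_1|\ge|s|-\|\mu\|$ and $-\xi_2\ge1-|s|+\|\mu\|$. Thus $|\xi_1|+|\xi_2|\ge1$, and Theorem 4.6(i) shows that $0$ is not weak efficient. Indeed, the feasible points $(\omega(a),a)$, $a>0$, lower both endpoints by $a$.

**Example 6.2** (Abadie's inclusion alone does not suffice). Keep $F$, and let $\Omega=\{x:\max\{f_L(x),f_U(x)\}\ge0\}$. Describe this closed set by $[g,g]\le_{LU}[0,0]$, where $g=\mathrm{dist}(\cdot,\Omega)^2$. Then $0$ is weak efficient.

Near $0$, the set $\Omega$ is given by $|z(x)|\ge[x_2]_+$, so every $d$ with $d_2\le0$ is a feasible direction. If $d_2>0$, there are $r_k\downarrow0$ with $|z(r_kd)|=r_k(|d_1|+d_2)$. Hence $T_\Omega(0)=\mathbb R^2$, and (4.1) holds.

Since $g(x)\le|x|^2$, the map $C(m)=K(s)$ is a Lagrangian convexificator, and its values stay away from $0$. Thus SACQ cannot be replaced by (4.1) without local star-shapedness.

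**Example 6.3** (Hölder continuity does not suffice). Fix $\alpha\in(0,1)$, and put
$$u=x_1-[x_2]_+^{1/\alpha},\qquad v=\mathrm{sgn}(u)\min\{[x_2]_+,|u|^\alpha\},$$
$$F=\big[-|v|-|1+u+v|,\ -|v|+|1+u+v|\big].$$
The endpoints are $\alpha$-Hölder near $0$, where
$$\max\{f_L,f_U\}=|u+v|-|v|=|u|\ge0.$$
So $0$ is weak efficient on a small closed ball, with no active constraint.

For each $d$ and all small $r>0$, we have $|v(rd)|=r[d_2]_+$ and $u(rd)=rd_1+o(r)$. Consequently, $K(s)$ is a USRC of $\lambda_Lf_L+\lambda_Uf_U=-|v|+s(u+v)$, although it never contains $0$. Thus the Lipschitz assumption in Theorem 4.6 cannot be relaxed to any Hölder condition. Likewise, Hadamard USRCs cannot be replaced by ordinary ones in Section 5.

**Example 6.4** (the remaining restrictions). Here $F=[f,f]$, $G_t=[g_t,g_t]$ and $A_t=[0,0]$. For smooth functions we use gradients as USRCs. In each case $\Omega$ is convex, Abadie's condition holds, and $0$ is weak efficient.

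(a) Let $f=x_1+\sqrt{|x_2|}$, with the single constraint $g=x_1^2-x_2$. Then $f\ge0$ on $\Omega$, and $\{1\}\times\mathbb R$ is a USRC of $f$. Every vector on the right side of (1.1) has first coordinate $1$. Hence (1.1) fails, even approximately, and the boundedness assumption in Remark 4.8 cannot be dropped.

(b) Let $f=-x_1$ and $g_t=x_1+tx_2$, $t\in(0,1]$. The vector $(1,0)$ is not a finite nonnegative combination of the vectors $(1,t)$. Hence (1.1) fails again, and the closedness assumption in Corollary 4.7 cannot be dropped.

(c) In $\mathbb R^n$, let $f=-\sum_{a=1}^nx_a$ and $g_a=x_a$, $a=1,\dots,n$. If some constraint is omitted, the corresponding coordinate of the Lagrangian gradient equals $-1$. Thus the bound $n+1$ is optimal, even for the approximate rule.

## 7. Conclusions

For Lipschitz data or models satisfying an Abadie-type qualification, we have replaced the sum of endpoint convexificators in the KKT condition by any convexificator of the Lagrangian with property (Q). The rule needs at most $n+1$ nonzero multipliers, and this number is optimal. It is approximate in general, and exact under the additional assumptions of Theorem 4.6(ii). It gives a corrected form of [11, Thm. 4.5] as its additive case, and it can reject points that no additive choice of convexificators rejects. Under the assumptions of Section 5, the same method applies to upper semicontinuous data with unbounded Hadamard convexificators.
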